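# How Many Parameters Does Shrinkage Need for Portfolio Selection? Goldilocks Recounted

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ledoit and Wolf (2014) argue that a covariance matrix estimator for $N$ assets should have $N$ free parameters, and that $O(1)$ are too few. We determine how many are needed in their setting: observations are i.i.d., the return signal is rotation invariant and independent of the data, and the ratio of assets to observations tends to $c\ne1$. Performance is measured by limiting out-of-sample variance, with parameters tuned optimally. Let $L:=\log(\max(c,1)/|1-c|)$. For every population spectrum bounded away from zero and infinity, the best linear shrinkage has at most $1+2L$ times the variance of nonlinear shrinkage. This order is sharp as $c\to1$. We then count the parameters, in the sense of pseudo-dimension, needed to retain a fraction $1-\varepsilon$ of the squared Sharpe ratio of nonlinear shrinkage for all such spectra. For small $\varepsilon$, and $c$ bounded away from zero and infinity, the exact order is $(1+L)\varepsilon^{-1/3}$ if $c>1$ and $(1+L)\varepsilon^{-1/3}+\varepsilon^{-1/2}$ if $c<1$. Piecewise linear shrinkage attains it.

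KEY WORDS: Degrees of freedom, large-dimensional asymptotics, linear and nonlinear shrinkage, portfolio selection.

JEL CLASSIFICATION NOS: C13, G11.

## 1 Introduction

An investor who estimates the covariance matrix of $N$ assets from $T$ observations must decide how flexible the estimator should be. Linear shrinkage (Ledoit and Wolf, 2004) passes all sample eigenvalues through one straight line. Nonlinear shrinkage adjusts each of them separately. Ledoit and Wolf (2014) derive the nonlinear formula that is asymptotically optimal for portfolio selection, and they motivate it by a *Goldilocks principle*: $O(1)$ parameters are too few, $O(N^2)$ are too many, and $N$ is the right number. Their theorem shows that $N$ parameters suffice. It does not say how much is lost with two, or with twenty.

Several formulas of intermediate flexibility exist. Kelly et al. (2023) combine ridge portfolios. Bodnar et al. (2026) show that polynomials of slowly growing degree converge to the nonlinear formula for a given population spectrum. In regression, Lu et al. (2026) obtain rates for polynomial filters when the optimal filter is analytic, and Lecoiu et al. (2026) count the self-distillation steps needed for exact optimality in spiked models. For linear shrinkage, Rubio et al. (2012) show how to tune the intensity for portfolio risk, and nothing is lost when the population spectrum is of inverse-Wishart type (Bun et al., 2017).

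The only comparison we know of that holds for every spectrum is indirect. When $N/T\to c<1$, the sample covariance matrix inflates variance by $1/(1-c)$ (Reed et al., 1974), so no estimator can gain more than this factor. We know of no lower bound that covers all families of a given size.

Our first contribution is to show that nonlinear shrinkage can improve on the best linear shrinkage only by a factor logarithmic in $1/|1-c|$, on either side of $c=1$. A gain of this order does occur as $c\to1$. Our second contribution is to find, up to constants, the smallest worst-case loss that any family with $k$ parameters can achieve, for $c$ bounded away from zero and infinity. Our third contribution is to show that linear shrinkage, applied separately on suitable segments of the spectrum, achieves it. The number of parameters needed is thus governed by the desired accuracy and by the distance of $N/T$ from one.

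These results concern the large-dimensional limit of the loss, with parameters chosen by an oracle. The lower bounds therefore apply however the parameters are tuned. The upper bounds leave out the finite-sample cost of tuning.

Section 2 sets up the loss. Section 3 compares linear and nonlinear shrinkage. Section 4 counts parameters, and Section 5 concludes. Proofs are in the Appendix.

## 2 Loss Function and Regret

We use the framework of Ledoit and Wolf (2014).

**Assumption 2.1** (Dimension and Population). *$N/T\to c\in(0,1)\cup(1,\infty)$. The eigenvalues of the nonrandom covariance matrix $\Sigma_T$ stay in a compact subset of $(0,\infty)$, and their empirical distribution converges weakly to $H$.*

**Assumption 2.2** (Data and Signal). *The sample covariance matrix is $S_T:=T^{-1}\Sigma_T^{1/2}X_T'X_T\Sigma_T^{1/2}$, where the $T\times N$ matrix $X_T$ has i.i.d. entries with mean zero, variance one, and finite 12th moment. The nonzero signal $m_T$ is independent of $S_T$ and has a rotation-invariant distribution.*

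A *population spectrum* is any probability distribution $H$ with compact support in $(0,\infty)$. No common bound on the condition number is imposed. Ledoit and Wolf also require the support to be a finite union of closed intervals. Our upper bounds do not need this, and our examples are supported on one interval or on finitely many points.

Let $F$ be the limiting spectral distribution of $S_T$. Let $\nu$ be the restriction of $cF$ to $(0,\infty)$, and let $\rho$ be its density. Put
$$s(z):=\int\frac{d\nu(x)}{x-z}-\frac{(1-c)_+}{z},\qquad \gamma:=|1-c|,\qquad L:=\log\frac{\max(c,1)}{\gamma},$$
where $s$ is extended to the real line from above. The nonlinear shrinkage formula of Ledoit and Péché (2011) is $d^*(x):=1/(x|s(x)|^2)$ for $x>0$, with $d^*(0):=1/(\gamma s(0))$ if $c>1$.

A positive function $\delta$ on $[0,\infty)$ defines the estimator $\widehat\Sigma_T:=\delta(S_T)$. By Theorem 3.1 of Ledoit and Wolf (2014), if $\delta$ is continuously differentiable, the normalized out-of-sample variance satisfies
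$$m_T'm_T\,\frac{m_T'\widehat\Sigma_T^{-1}\Sigma_T\widehat\Sigma_T^{-1}m_T}{(m_T'\widehat\Sigma_T^{-1}m_T)^2}\xrightarrow{\text{a.s.}}\frac{c}{V(\delta)},\qquad V(\delta):=c\,\frac{\left(\int\delta^{-1}dF\right)^2}{\int d^*\delta^{-2}\,dF}.\tag{2.1}$$
Their proof replaces quadratic forms by traces and then uses weak convergence. It therefore covers any fixed $\delta$ that is bounded away from zero and infinity and continuous $F$-almost everywhere, including the piecewise linear formulas constructed below.

All our results are statements about the functional $V$, which is proportional to the limiting squared Sharpe ratio. We set $V(\delta):=0$ if its denominator is infinite. Its maximum is $V^*:=V(d^*)$, the total mass of the measure $dP:=c\,dF/d^*$.

**Definition 2.1.** *The regret of $\delta$ is the fraction of the squared Sharpe ratio of nonlinear shrinkage that it forgoes: $\mathcal R(\delta):=1-V(\delta)/V^*$.*

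When $V(\delta)>0$, expanding the square gives
$$V^*\,\mathcal R(\delta)=\min_{\alpha>0}\int\Big(\frac{d^*}{\alpha\delta}-1\Big)^2dP.\tag{2.2}$$

## 3 Linear Versus Nonlinear Shrinkage

Since $V$ ignores scale, linear shrinkage amounts to $\delta(x)=x+\lambda$. Write $V_\lambda$ for its value, and let $V_{\rm lin}:=\sup_{\lambda>0}V_\lambda$.

**Proposition 3.1.** *Let $\psi:=\int\lambda(x+\lambda)^{-1}d\nu(x)$. Then*
$$V_\lambda=\frac{\psi^2(\psi+\gamma)^2}{\lambda^2\,d\psi/d\lambda},\qquad V_0:=\lim_{\lambda\to0}V_\lambda=\gamma^2\!\int\frac{d\nu}{x},\qquad V^*=V_0+\frac{4\pi^2}{3}\int x\rho(x)^3dx.\tag{3.1}$$

For $c<1$, $V_0$ is the value of the sample covariance matrix. For $c>1$, it is the value of investing only in the null space of $S_T$, as in the zero variance portfolio of Chang et al. (2026). The first formula is a form of the known risk of linear shrinkage (Rubio et al., 2012). The last uses the identity behind free Fisher information (Voiculescu, 1993). Maillard et al. (2022) give an analogue for additive noise.

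The formulas read the same on both sides of $c=1$, which allows one side to be reduced to the other.

**Proposition 3.2.** *For every $c>1$ and every $H$, there is a population spectrum $\widetilde H$ such that $(1/c,\widetilde H)$ and $(c,H)$ have the same ratio $V_\lambda/V^*$ for all $\lambda\ge0$.*

**Theorem 3.1.**

*(a) For every $c\neq1$ and every population spectrum,*
$$V^*\le V_0+2L\,V_{\rm lin}\le(1+2L)\,V_{\rm lin}.$$

*(b) If $H$ is the Marčenko–Pastur law with ratio $\min(c,1/c)$, then, as $c\to1$ from either side,*
$$\frac{V^*}{V_{\rm lin}}\ge\frac{\sqrt3}{2\pi}\,L-O(1).$$

At $c=0.99$, part (a) replaces the classical factor 100 by about 10.2. (The classical factor remains the smaller one for $c\le0.71$.) Part (b) shows that the gain is unbounded already when the population covariance matrix is itself a Wishart matrix.

**Remark 3.1.** Part (a) requires the intensity to be tuned for portfolio risk. It says nothing about the intensity of Ledoit and Wolf (2004), which is tuned for the Frobenius norm. ■

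## 4 The Number of Free Parameters

### 4.1 Degrees of Freedom

One real number can encode a whole function, so a lower bound needs an intrinsic way to count parameters. We use pseudo-dimension, as Maiorov and Ratsaby (1999) do in approximation theory.

**Definition 4.1.** *A family is a set $\mathcal D$ of positive Borel functions on $[0,\infty)$ that is closed under multiplication by positive scalars. Its number of degrees of freedom, $\operatorname{df}(\mathcal D)$, is the largest $k$ for which there are pairs $(x_i,h_i)$, $i\le k$, such that $(\mathbb 1\{\delta(x_i)>h_i\})_{i\le k}$ takes all $2^k$ values as $\delta$ ranges over $\mathcal D$.*

This agrees with the usual count. If the functions, or their reciprocals, lie in a $k$-dimensional vector space, then $\operatorname{df}\le k$. That covers polynomials of degree $k-1$ and combinations of $k$ given ridge portfolios.

Let $\mathcal P_k$ be the family of positive functions that are affine on each of at most $k$ intervals partitioning $[0,\infty)$, with free breakpoints. Then $\operatorname{df}(\mathcal P_k)\le3k-1$. Indeed, on any three points an affine function misses one of the two alternating patterns, and among $k$ consecutive triples one lies within a single segment.

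### 4.2 The Goldilocks Number

Define
$$\varepsilon_k(c):=\min\Big\{1,\ \frac{(1+L)^3}{k^3}+\frac{\mathbb 1_{\{c<1\}}}{k^2}\Big\}.$$

**Theorem 4.1.** *Let $k\ge1$.*

*(a) There is an absolute constant $C$ such that, for every $c\ne1$ and every population spectrum, some $\delta\in\mathcal P_k$ has $\mathcal R(\delta)\le C\varepsilon_k(c)$.*

*(b) Let $c_0>1$ and $c\in[1/c_0,c_0]\setminus\{1\}$. For every family with $\operatorname{df}(\mathcal D)\le k$, there is a finitely supported population spectrum under which every $\delta\in\mathcal D$ has $\mathcal R(\delta)\ge\varepsilon_k(c)/C'$. The constant $C'$ depends only on $c_0$.*

The family in (b) may depend on $c$, and its member may be picked with full knowledge of $H$. Solving for $k$ gives the answer to the question in the title.

**Corollary 4.1.** *Let $c\in[1/c_0,c_0]\setminus\{1\}$, and let $\varepsilon>0$ be smaller than a constant depending on $c_0$. The least number of degrees of freedom of a family that achieves regret at most $\varepsilon$ for every population spectrum is, up to factors depending only on $c_0$,*
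$$(1+L)\,\varepsilon^{-1/3}+\mathbb 1_{\{c<1\}}\,\varepsilon^{-1/2}.$$

The hard spectra in the proof explain both terms. Near $c=1$, about $L$ widely separated ranges of eigenvalues can contribute equally to the Sharpe ratio, and each needs about $\varepsilon^{-1/3}$ parameters. When $c<1$, a small fraction of very safe directions can also carry almost the whole Sharpe ratio, and resolving them takes about $\varepsilon^{-1/2}$ parameters.

**Remark 4.1.** At $c=N/T$ with $N\ne T$, we have $L\le\log(N+1)$. In the limiting formula (2.1), any fixed accuracy thus costs $O(\log N)$ parameters. Even regret $1/N$ costs only $O(N^{1/2})$ parameters if $N<T$, and $O(N^{1/3}\log N)$ if $N>T$. These are not bounds on finite-sample loss. ■

## 5 Conclusion

The Goldilocks principle is right that a fixed number of parameters cannot match nonlinear shrinkage on all population spectra. But far fewer than $N$ come close in the large-dimensional limit. Optimally tuned linear shrinkage loses at most a factor logarithmic in $1/|1-c|$, and piecewise linear shrinkage closes the gap at the best possible worst-case rate.

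Open problems include the exact constant in Theorem 3.1, which lies between $\sqrt3/(2\pi)$ and 2, and the cost of choosing the segments from a finite sample.

## A Mathematical Proofs

### A.1 Preliminaries

Put $\mu:=cH$, $u(z):=-1/s(z)$, and
$$\Phi(u):=1+\int\frac{\tau\,d\mu}{u-\tau}=1-c+\int\frac{u\,d\mu}{u-\tau},\qquad Z(u):=u\Phi(u),\qquad I(u):=\int\frac{\tau^2d\mu}{|u-\tau|^2}.$$
We use the following known facts (Silverstein and Choi, 1995; Bai and Silverstein, 2010, Chapter 6).

- The support of $\nu$ is compact, with endpoints $0<x_-<x_+$.
- For $z\in\mathbb C^+$, $u(z)$ is the only solution of $Z(u)=z$ in $\mathbb C^+$.
- The function $s$ extends continuously, without zeros, to $\mathbb R\setminus\{0\}$. Moreover $\pi\rho=\operatorname{Im}s$, and $s$ is analytic on $\Omega:=\{\rho>0\}$.

Since $Z$ is an open map, any solution in $\mathbb C^+$ of $Z(u)=x>0$ equals $u(x)$.

**The positive axis.** Write $u(x)=a+ib=re^{i\theta}$, $D:=|u-\tau|^2$, and $B:=\int\tau D^{-1}d\mu$. Because $\operatorname{Im}Z(u)=b(1-I(u))$, we have $I=1$ on $\Omega$. Hence, on $\Omega$,
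$$\Phi=\bar uB,\qquad x=r^2B,\qquad d^*=\frac1B=\frac r{|\Phi|}=\frac{x}{|\Phi|^2},\qquad 1-c=\int\frac{2a\tau-r^2}{D}\,d\mu,\tag{A.1}$$
$$\pi\rho=\frac b{r^2},\qquad dP=\frac{rB^2\sin\theta}{\pi}\,\frac{dx}x.\tag{A.2}$$
If $c<1$, the last identity in (A.1) gives $\gamma<2aB$, so that
$$a>0\quad\text{and}\quad|\Phi|>\gamma/2\quad\text{on }\Omega.\tag{A.3}$$

**The negative axis.** As $\lambda$ increases from 0 to $\infty$, the quantity $\kappa:=-u(-\lambda)$ increases from $\kappa_0$ to $\infty$. Here $\kappa_0=0$ if $c<1$, and $\kappa_0=1/s(0)$ if $c>1$. We regard $\lambda$ and $\psi$ as functions of $\kappa$. Then
$$\phi(\kappa):=\Phi(-\kappa)=\frac\lambda\kappa=\psi+(1-c)_+,\qquad\chi(\kappa):=\int\frac{\kappa\,d\mu}{\tau+\kappa}=\psi+(c-1)_+.\tag{A.4}$$
Letting $\lambda\to0$ shows that
$$\gamma^2\int\frac{d\nu}x=\gamma\int\frac{d\mu}\tau\ \ \text{ if }c<1,\qquad\gamma^2\int\frac{d\nu}x=\frac{\gamma^2}{\kappa_0}\le\gamma\int\frac{d\mu}\tau\ \ \text{ if }c>1.\tag{A.5}$$

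**Cauchy's formula.** Suppose $f(\bar z)=\overline{f(z)}$, and $f$ is holomorphic off $[x_-,x_+]$ except for a possible pole at 0, continuous up to the cut, and zero at infinity. Then $f(z)$ equals $\pi^{-1}\int\operatorname{Im}f(x)\,(x-z)^{-1}dx$ plus its principal part at 0.

### A.2 Proof of Proposition 3.1

The function $u(z)/z-1$ has imaginary part $b/x=\pi d^*\rho$ on the cut, and principal part $-\kappa_0/z$. If $c>1$, then $\kappa_0=cF(\{0\})d^*(0)$. Cauchy's formula at $z=-\lambda$ gives
$$c\int\frac{d^*\,dF}{x+\lambda}=\frac1\phi-1,\qquad\text{hence}\qquad c\int\frac{d^*\,dF}{(x+\lambda)^2}=\frac{d\psi/d\lambda}{\phi^2}.$$
Also $c\int(x+\lambda)^{-1}dF=\chi/\lambda$ and $\phi\chi=\psi(\psi+\gamma)$. This gives $V_\lambda$, and its limit $V_0$.

Next apply Cauchy's formula to $zs(z)^3$. This function is $O(z^{-2})$ at infinity, and its residue at 0 is $3V_0\mathbb 1_{\{c<1\}}$. Comparing coefficients of $1/z$ at infinity yields
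$$\frac1\pi\int x\operatorname{Im}(s^3)\,dx=3V_0\mathbb 1_{\{c<1\}}.$$
Since $\operatorname{Im}(s^3)=3|s|^2\operatorname{Im}s-4(\operatorname{Im}s)^3$,
$$P((0,\infty))=\int x|s|^2d\nu=V_0\mathbb 1_{\{c<1\}}+\frac{4\pi^2}3\int x\rho^3dx.$$
If $c>1$, add $P(\{0\})=\gamma^2s(0)=V_0$. ■

We shall need one consequence.

**Lemma A.1.** $\displaystyle V^*\ge\frac{3\sqrt3}{2\pi}\int\frac{\psi^2\,d\psi}{\lambda}$, *the integral being taken over all $\lambda>0$.*

*Proof.* We have $\lambda^{-1/3}\psi=\int\frac{(x/\lambda)^{1/3}}{1+x/\lambda}\,x^{2/3}\rho(x)\,\frac{dx}x$. This is a multiplicative convolution whose kernel has integral $2\pi/\sqrt3$. Young's inequality in $L^3(dx/x)$ gives
$$\int\psi^3\lambda^{-2}d\lambda\le(2\pi/\sqrt3)^3\int x\rho^3dx.$$
By parts, the left side equals $3\int\psi^2d\psi/\lambda$. Now use (3.1). ■

### A.3 Proof of Proposition 3.2

Take $X_T$ Gaussian. Write $X_T=Q^{1/2}U'$, where $Q:=X_TX_T'$ and $U$ is an $N\times T$ matrix with orthonormal columns, independent of $Q$. The nonzero eigenvalues of $S_T$ are those of
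$$N^{-1}\widetilde\Sigma^{1/2}Q\,\widetilde\Sigma^{1/2},\qquad\widetilde\Sigma:=(N/T)\,U'\Sigma_TU.$$
Given $U$, this is a sample covariance matrix of $N$ observations in dimension $T$.

The eigenvalues of $\widetilde\Sigma$ stay in a compact subset of $(0,\infty)$. Condition on the sequence of matrices $U$, and pass to a subsequence along which the spectral distribution of $\widetilde\Sigma$ converges to some $\widetilde H$. The limiting sample spectrum of $(1/c,\widetilde H)$ is then $\nu$. So this problem has $(\nu/c,\gamma/c)$ in place of $(\nu,\gamma)$. Each expression in (3.1) is homogeneous of degree three in $(\nu,\gamma)$, so the ratios are unchanged. ■

### A.4 Proof of Theorem 3.1

**Part (a).** By Proposition 3.2 we may assume $c<1$. We first show that
$$b^2B^2/r\le\tfrac32V_{\rm lin}\quad\text{at every point of }\Omega.\tag{A.6}$$
Both sides scale alike under dilations of $H$, so take $r=1$. By (3.1) and (A.4),
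$$V_\lambda=\frac{A^2}{d\psi/d\kappa}\cdot\frac{d\lambda}{d\kappa},\quad\text{where}\quad A:=\int\frac{d\mu}{\tau+\kappa},\quad\frac{d\psi}{d\kappa}=\int\frac{\tau\,d\mu}{(\tau+\kappa)^2},\quad\frac{d\lambda}{d\kappa}=1-\int\frac{\tau^2d\mu}{(\tau+\kappa)^2}.$$
Choose $\kappa=2$. Use $A^2/y\ge2\alpha A-\alpha^2y$ with $\alpha=9/5$ in the first factor, and $1=I(u)$ in the second:
$$V_\lambda\ge\int\frac{9(\tau+20)}{25(\tau+2)^2}\,d\mu\ \cdot\int\frac{\tau^2\,[(4+2a)\tau+3]}{D\,(\tau+2)^2}\,d\mu .$$
Since $0<a<1$, we have $D\ge(1-a)(1+\tau^2)$ and $(4+2a)\tau+3\ge\frac32(1+a)(2\tau+1)$. The product of the two integrands is therefore at least
$$\frac{b^2\tau^2}{D^2}\cdot\frac{27(1+\tau^2)(\tau+20)(2\tau+1)}{50(\tau+2)^4}\ \ge\ \frac23\,\frac{b^2\tau^2}{D^2}.$$
The last step holds because
$$81(1+\tau^2)(\tau+20)(2\tau+1)-100(\tau+2)^4=62\tau^4+\tau(2521\tau^2-618\tau+121)+20,$$
and the quadratic has negative discriminant. The Cauchy–Schwarz inequality now gives (A.6).

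The function $u(z)/z=-1/(zs(z))$ maps $\mathbb C^+$ into itself and is positive on $\mathbb R\setminus[x_-,x_+]$. It equals $1/(1-c)$ at 0 and 1 at infinity. Cauchy's formula for its logarithm, at $z=0$, gives $\pi^{-1}\int\theta\,dx/x=L$. Hence, by (3.1), (A.1), (A.2), and (A.6),
$$V^*-V_0=\frac4{3\pi}\int_\Omega\frac{b^2B^2}{r}\sin\theta\,\frac{dx}x\le2L\,V_{\rm lin}.$$

**Part (b).** Let $H$ be the Marčenko–Pastur law with ratio $y:=\min(c,1/c)$. Its defining equation says that $h:=\int\kappa(\tau+\kappa)^{-1}dH=\chi/c$ satisfies $\kappa=h(1-y+yh)/(1-h)$. Put $\underline c:=\min(c,1)$ and $\bar c:=\max(c,1)$. Then (A.4) gives
$$\lambda=\frac{\psi(\psi+\gamma)(\psi+\gamma')}{\bar c^{\,2}(\underline c-\psi)},\qquad0<\psi<\underline c,$$
where $\gamma':=\gamma$ if $c<1$, and $\gamma':=(1+c)\gamma$ if $c>1$. By (3.1),
$$V_\lambda=\bar c^{\,2}(\underline c-\psi)\frac{\psi(\psi+\gamma)}{\psi+\gamma'}\Big[\frac1\psi+\frac1{\psi+\gamma}+\frac1{\psi+\gamma'}+\frac1{\underline c-\psi}\Big]\le3\underline c\,\bar c^{\,2}.$$
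On the other hand, as $c\to1$,
$$\int\frac{\psi^2d\psi}\lambda=\bar c^{\,2}\int_0^{\underline c}\frac{\psi(\underline c-\psi)\,d\psi}{(\psi+\gamma)(\psi+\gamma')}=\underline c\,\bar c^{\,2}\big(L+O(1)\big).$$
Lemma A.1 completes the proof. ■

### A.5 Proof of Theorem 4.1(a)

In this subsection $C$ denotes absolute constants. We place the breakpoints by cutting the curve $\Gamma:=u([x_-,x_+])$. The use of this curve goes back to Biane (1997) in the additive case. The convexity and length bounds below are close relatives of results of Solynin (2007) and Brown Flinn (1983).

**Lemma A.2.**

*(i) $r$ is strictly increasing on $[x_-,x_+]$.*

*(ii) The length of $\Gamma$ inside any disc of radius $t$ with real center is at most $8t$.*

*(iii) On $\Omega$, $\log x$ and $\log d^*$ are 2-Lipschitz functions of $\log u$.*

*(iv) On $\Omega$, $|Z''(u)/Z'(u)|\le3/b$.*

*Proof.* (i) For $z\in\mathbb C^+$ we have $|1-Z'(u)|\le I(u)<1$, so $\operatorname{Re}u'(z)>1/2$. Hence $a$ is strictly increasing in $x$. The set
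$$\Big\{(a,q):q>a^2,\ \int\frac{\tau^2d\mu}{q-2a\tau+\tau^2}<1\Big\}$$
is convex, so its lower boundary $q(a)$ is a convex function. Along $\Gamma$ we have $r^2=q(a)$, because $I=1$ where $b>0$, and $I\le1$ by Fatou's lemma where $b=0$. Implicit differentiation gives $q'>0$ where $b>0$. Such points accumulate at $x_-$, so convexity proves (i).

(ii) View $b$ as a function of $a$. Where $b>0$, the inequality $q''\ge0$ reads $bb''\ge-(1+b'^2)$. Therefore
$$(b\arctan b')'\ge b'\arctan b'-1\ge\sqrt{1+b'^2}-2.$$
Integrate over the components of $\{b>0\}$, noting that the boundary terms vanish where $b=0$. The length over $[a_1,a_2]$ is then at most $2(a_2-a_1)+\frac\pi2(b(a_1)+b(a_2))$. Taking the first and last points of $\Gamma$ in the closed disc gives $(4+\pi)t$.

(iii) For two points of $\Omega$, Cauchy–Schwarz gives $|\Phi_1-\Phi_2|\le|u_1-u_2|\sqrt{B_1B_2}$. Dividing by $\sqrt{|\Phi_1\Phi_2|}=\sqrt{r_1r_2B_1B_2}$ yields
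$$\sinh\big(\tfrac12\big|\log|\Phi_1/\Phi_2|\big|\big)\le\big|\sinh\big(\tfrac12\log(u_1/u_2)\big)\big|\le\sinh\big(\tfrac12|\log(u_1/u_2)|\big).$$
So $\log|\Phi|$ is 1-Lipschitz. Now use $x=r|\Phi|$ and $d^*=r/|\Phi|$.

(iv) Let $\varphi:=\arg(u-\tau)$, and let $E$ denote expectation under the probability measure $\tau^2D^{-1}d\mu$. Then $Z'=2iE[e^{-i\varphi}\sin\varphi]$ and $bZ''=2E[e^{-3i\varphi}\sin\varphi]$. Thus $|bZ''+iZ'|\le4E\sin^2\varphi=2\operatorname{Re}Z'$, and $\operatorname{Re}Z'>0$. ■

Next we bound the weight in (A.2). Define
$$W(r):=\frac{(\gamma+\psi(r))^2}{r}\ \ \text{ for }r\ge\kappa_0,\qquad W(r):=\frac{r\gamma^2}{\kappa_0^2}\ \ \text{ for }r<\kappa_0,$$
where $\psi(r)$ means $\psi$ at $\kappa=r$. By (A.4), $\log W$ is 1-Lipschitz in $\log r$.

**Lemma A.3.** *On $\Omega$, $rB^2\le16W(r)$. In particular, $|\Phi|\le4(\gamma+\psi(r))$ if $r\ge\kappa_0$.*

*Proof.* Fix a positive $\kappa\ge\kappa_0$, and put $e_j:=\int\tau^j[D(\tau+\kappa)]^{-1}d\mu$. Using $I=1$,
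$$\phi=(\kappa+2a)e_2-r^2e_1,\qquad B-\chi/\kappa=(\kappa+2a)e_1-r^2e_0.$$
Since $e_0e_2\ge e_1^2$ and $\phi\ge0$, it follows that
$$B-\chi/\kappa\le\phi\,e_1/e_2\le\phi\,(\kappa+2a)/r^2.$$
If $r\ge\kappa_0$, take $\kappa=r$ to get $rB\le\chi+3\phi$. Otherwise take $\kappa=\kappa_0$ to get $B\le\gamma/\kappa_0$. ■

Call $\int|du|/|u|$ the *log-length* of an arc. A *shell* is the part of $\Gamma$ with $2^j\le r<2^{j+1}$, and $W_j$ is the supremum of $W$ on that range. We identify arcs with intervals of $x$. By Lemmas A.2 and A.3, a shell is an arc of log-length at most 16, and
$$P(\text{shell }j)\le CW_j.\tag{A.7}$$

**Lemma A.4.** *There is an absolute $\ell_0>0$ with the following property. On any arc $J$ of shell $j$ with log-length at most $\ell\le\ell_0$, some positive affine $\delta$ satisfies $\int_J(d^*/\delta-1)^2dP\le C\ell^4W_j$.*

*Proof.* Let $\vartheta:=\sup_J\sin\theta$. By (A.2) and the two lemmas, $P(J)\le C\vartheta\ell W_j$. If $\vartheta\le2\ell$, take $\delta$ constant. By Lemma A.2(iii), a suitable constant has relative error at most $C\ell$ on $J\cap\Omega$, which suffices.

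If $\vartheta>2\ell$, then $\sin\theta\ge\vartheta/2$ throughout $J$, so $J\subset\Omega$. We have $(d^*)'=\operatorname{Re}p-d^*/x$, where $p:=2\bar u/(xZ'(u))$. By Lemma A.2(iii) and (iv), $\log p$ and $\log(d^*/x)$ oscillate by at most $C\ell/\vartheta$ on $J$. For a fixed $x_0\in J$, it follows that
$$|(d^*)'(x)-(d^*)'(x_0)|\le C(\ell/\vartheta)\,\big(|p(x)|+d^*(x)/x\big).$$
Because $|p|\,dx=2d^*|du|/|u|$, the last factor has integral at most $C\ell\,d^*(x_0)$ over $J$. So the tangent line at $x_0$ approximates $d^*$ with relative error at most $C\ell^2/\vartheta\le C\ell$. For small $\ell_0$ it exceeds $d^*/2$. Its weighted squared error is at most $C\ell^5W_j/\vartheta\le C\ell^4W_j$. ■

We now build a formula with at most $Ck$ segments and regret at most $C[(1+L)^3k^{-3}+\mathbb 1_{\{c<1\}}k^{-2}]$. Since regret never exceeds one, rescaling $k$ then proves (a).

Take $\delta$ constant on either side of $[x_-,x_+]$, with $\delta(0)=d^*(0)$ if $c>1$. Set $R:=0$ if $c>1$. If $c<1$, define $R$ by $\psi(R)=\gamma/k$. If that equation has no solution, take any $R>r(x_+)$ and skip Steps 1 and 2.

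**Step 1: the range $r\ge R$.** We allocate segments as is usual for free knots (DeVore, 1998). Let $G:=\sum W_j^{1/4}$, summed over $2^{j+1}>R$, and let $n_j:=\lfloor kW_j^{1/4}/G\rfloor$.

- If $n_j\ge1$, cut shell $j$ into at most $Cn_j$ arcs of log-length at most $\ell_0/n_j$. Lemma A.4 bounds their total contribution to $\int(d^*/\delta-1)^2dP$ by $CW_jn_j^{-3}$.
- If $n_j=0$, use the constant $\sup_\Omega d^*$. By (A.7), the contribution is at most $CW_j$. Consecutive shells of this kind share one segment.

In both cases the contribution is at most $CW_j^{1/4}(G/k)^3$. We have used at most $Ck$ segments, and the total error is at most $CG^4/k^3$.

**Step 2: the size of $G$.** We have $G\le C\int_R^\infty W^{1/4}dr/r$. Put $R_0:=\max(R,\kappa_0)$. The ranges $r<\kappa_0$ and $\psi(r)\le\gamma$ contribute at most $C(\gamma^2/R_0)^{1/4}$.

The remaining range, if there is one, is $r>\kappa_1$, where $\psi(\kappa_1)=\gamma$ and $\kappa_1\ge R_0$. There $W\le4\psi^2/r$ and $\lambda\le2r\psi$, and $\int d\psi/\psi\le L$. Integration by parts and Hölder's inequality give
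$$\int_{\kappa_1}^\infty\Big(\frac{\psi^2}r\Big)^{1/4}\frac{dr}r=4\Big(\frac{\gamma^2}{\kappa_1}\Big)^{1/4}+2\int\Big(\frac{\psi^2}r\Big)^{1/4}\frac{d\psi}\psi\le4\Big(\frac{\gamma^2}{R_0}\Big)^{1/4}+2L^{3/4}\Big(2\int\frac{\psi^2d\psi}\lambda\Big)^{1/4}.$$
By Lemma A.1, $G^4\le C(\gamma^2/R_0+L^3V^*)$.

If $c>1$, then $\gamma^2/R_0=V_0$ by (A.5). If $c<1$, then $\gamma/k=\psi(R)\le R\int d\mu/\tau=RV_0/\gamma$, so $\gamma^2/R_0\le kV_0$. Hence
$$G^4\le C\big(1+L^3+k\mathbb 1_{\{c<1\}}\big)V^*.$$

**Step 3: the range $r<R$, when $c<1$.** Let $\Gamma_R$ be this arc, and put $\eta:=1/k$. By (A.3) and Lemma A.3, we have $\theta\le\pi/2$ on $\Gamma_R$, and $\gamma/2\le|\Phi|\le8\gamma$ at its points in $\Omega$. Rotating $u$ counterclockwise by up to $\eta$ increases its distance from every $\tau>0$. So, at those points,
$$|\Phi(ue^{i\eta})-\Phi(u)|\le\eta rB\le8\eta\gamma.$$
Moreover $|ue^{i\eta}-\tau|\ge\max(|u-\tau|,\tau\sin\eta)$. By Lemma A.2(ii), the integral $\int_{\Gamma_R}\tau|ue^{i\eta}-\tau|^{-2}|du|$ is at most $16/\sin\eta$. For $\tau>2R$ it is also at most $32R/\tau$. Integrating against $\mu$, the total variation of $\Phi(ue^{i\eta})$ along $\Gamma_R$ is at most
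$$\frac C\eta\int\frac{R\,d\mu}{\tau+R}=\frac{C\psi(R)}\eta\le C\gamma.$$
Cut $\Gamma_R$ into $k$ arcs of equal variation. On the part of each arc in $\Omega$, $\Phi$ oscillates by at most $C\gamma/k$. Since $d^*=x/|\Phi|^2$, a positive multiple of $x$ approximates $d^*$ there with relative error at most $C/k$. The total error on $\Gamma_R$ is at most $CV^*/k^2$.

Adding the errors and applying (2.2) completes the proof. ■

### A.6 Proof of Theorem 4.1(b)

We construct spectra with many small atoms, each of which can be moved slightly to the left or to the right. The optimal formula must follow every one of these moves.

**Step 1: construction.** Let $K$ be a large constant, to be fixed in terms of $c_0$. Set $t_0:=1-c$. Set $t_1:=\gamma$ if $c<1$, and $t_1:=\min(\gamma,1/2)$ if $c>1$. For $j\ge1$, put
$$t_j:=K^{2(j-1)}t_1,\qquad\sigma_j:=K^{4(j-1)}.$$
Call $M\ge1$ admissible if $M=1$ or $t_M\le1/2$. Choose an admissible $M$ and an integer $n$ with $nM\ge40k$, and put $\eta:=1/(Kn)$.

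For $\omega\in\{-1,1\}^{n\times M}$, let $\mu_\omega$ consist of:

- for each level $j\le M$, a large atom of mass $t_j-t_{j-1}$ at $\sigma_j/K$;
- for each cell $(i,j)$, with $1\le i\le n$, a small atom of mass $\eta^2t_j$ at $\sigma_{ij}(1+\eta\omega_{ij}/2)$, where $\sigma_{ij}:=\sigma_j(1+i/n)$;
- an atom at $\tau_\infty$ that brings the total mass to $c$.

The last mass lies between $1-t_M(1+2/K^2)$ and 1, so it is positive for large $K$. The point $\tau_\infty$ is chosen last, as large as needed and independent of $\omega$. The population spectrum is $\mu_\omega/c$.

**Step 2: one cell.** In this step constants depend only on $c_0$. Fix a cell and write $\sigma:=\sigma_{ij}$. Sum over all other atoms, with masses $p$ and with the locations $\tau$ they would have at $\omega=0$. We claim that
$$\tilde t:=1-c+\sum\frac{p\,\sigma}{\sigma-\tau}=t_j\big(1+O(1/K)\big),\qquad\sum\frac{p\,\sigma\tau}{(\sigma-\tau)^2}=O(t_j/K).\tag{A.8}$$
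The large atoms of levels up to $j$ have total mass $t_j-t_0=O(t_j)$ and lie below $\sigma/K$. Together with $1-c$ they give the main term, up to errors $O(t_j/K)$ in both sums. A level $l>j$ contributes $O(t_jK^{1-2(l-j)})$. The small atoms of lower levels have total mass $O(t_j/K^2)$. Those of level $j$ are spaced $\sigma_j/n$ apart, so they contribute $O(\eta^2n^2t_j)=O(t_j/K^2)$. The atom at $\tau_\infty$ is negligible. This proves (A.8).

Now let $u=\sigma(1+\eta(\omega_{ij}/2+v))$ with $1/2\le|v|\le3/2$. Replacing $\sigma$ by $u$ and restoring the true locations changes each term $p\sigma/(\sigma-\tau)$ by $O(\eta p\sigma\tau/(\sigma-\tau)^2)$. Adding the cell's own atom and using (A.8),
$$Z(u)=\sigma\tilde t\,\big[1+\eta\big(\omega_{ij}/2+v+1/v+O(1/K)\big)\big].$$

Define $J_{ij}:=\{\sigma\tilde t(1+\eta\xi):|\xi|\le1/2\}$ and $h_{ij}:=\sigma/\tilde t$. Neither depends on $\omega$. For $x\in J_{ij}$, write $\xi-\omega_{ij}/2=2\cos\beta$ with $\beta\in[\pi/3,2\pi/3]$. The equation $v+1/v=2\cos\beta$ has the simple root $e^{i\beta}$. By Rouché's theorem, $Z(u)=x$ has a root with $v=e^{i\beta}+O(1/K)$. That root lies in $\mathbb C^+$, so it is $u(x)$. Hence
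$$d^*(x)=\frac{|u|^2}x=h_{ij}\big[1+\eta\big(\omega_{ij}/2+O(1/K)\big)\big],\qquad\rho(x)\ge\frac{\eta}{C\sigma}.$$

Fix $K$ large. From now on constants may also depend on $K$. We have three consequences.

- The intervals $J_{ij}$ are disjoint, because their images under $u$ are.
- On $J_{ij}$, the measure $P$ dominates $\eta^2t_1^2/C$ times the uniform probability, because $t_j^2/\sigma_j=t_1^2$.
- Say that $\delta$ *errs* at $x\in J_{ij}$ if $\mathbb 1\{\delta(x)>h_{ij}\}\ne\mathbb 1\{\omega_{ij}=1\}$. At such a point, $|d^*/\delta-1|\ge\eta/4$.

**Step 3: counting.** Pick independent uniform points $x_{ij}\in J_{ij}$, and let $\zeta_{ij}(\delta):=2\cdot\mathbb 1\{\delta(x_{ij})>h_{ij}\}-1$. Since $\operatorname{df}(\mathcal D)\le k$, Sauer's (1972) lemma allows at most $(enM/k)^k$ sign vectors $\zeta(\delta)$. By Massart's (2000) lemma, the expected maximal inner product of uniform random signs $\omega$ with $A$ sign vectors of length $nM$ is at most $\sqrt{2nM\log A}$. As $nM\ge40k$,
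$$E_\omega\max_{\delta\in\mathcal D}\sum\omega_{ij}\zeta_{ij}(\delta)\le\sqrt{2nMk\log(enM/k)}<nM/2.$$
Suppose every $\omega$ admitted some $\delta_\omega\in\mathcal D$ with fewer than $nM/4$ expected errors. Averaging over the points would then contradict this bound. So, for some $\omega$, every $\delta\in\mathcal D$ makes at least $nM/4$ expected errors. Since $\mathcal D$ is closed under scaling, (2.2) gives
$$\mathcal R(\delta)\ge\min\Big\{1,\ \frac{t_1^2M}{Cn^3V^*}\Big\}\qquad\text{for all }\delta\in\mathcal D.\tag{A.9}$$

**Step 4: the cubic term.** All atoms lie in $[1/K,\infty)$, and $\int d\mu/\tau\le Ct_1$. If $r\le1/(2K)$ at a point of $\Omega$, the last identity in (A.1) gives $t_1\le\gamma\le10r\int d\mu/\tau$. Thus $r\ge r_0$ on $\Omega$, for a constant $r_0>0$.

We have $W(r)\le(\gamma+\chi(r))^2/r$, with $\chi$ defined by its integral for all $r>0$. Summing geometric series shows that, for $r\ge r_0$,
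$$\gamma+\chi(r)\le Ct_1\sqrt{\min(r,\sigma_M)}+\frac r{r+\tau_\infty}.$$
Use (A.5) for the atom of $P$ at zero and (A.7) for the shells. For large $\tau_\infty$,
$$V^*\le\gamma\int\frac{d\mu}\tau+C\int_{r_0}^\infty W\,\frac{dr}r\le Ct_1^2M.$$
Take $M$ to be the largest admissible value, so that $M\ge(1+L)/C$, and take $n:=\lceil40k/M\rceil$. Then (A.9) gives $\mathcal R(\delta)\ge\min\{1,(1+L)^3/k^3\}/C$.

**Step 5: the quadratic term.** Let $c<1$, and take instead $M:=1$ and $n:=40k$. The large atom now has mass zero, so $\psi(r)\le\gamma/n+r/(r+\tau_\infty)$.

On a shell $R/2\le r<R$, Lemma A.3 gives $1/d^*\le8(\gamma+\psi(R))/R$ and $x\le4\lambda(R)$. By the definition of $\psi$, the second inequality shows that the shell has $\nu$-mass at most $5\psi(R)$. Summing over shells, for large $\tau_\infty$,
$$V^*\le C\int_{r_0}^\infty\psi(r)\big(\gamma+\psi(r)\big)\frac{dr}{r^2}\le\frac{C\gamma^2}n.$$
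Since $t_1=\gamma$, (A.9) gives $\mathcal R(\delta)\ge1/(Ck^2)$.

Whichever of the two constructions gives the larger bound proves (b). ■
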